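# Decorrelation by boundary reflections can take exponential time: exact laws for regular polygons and thin right triangles

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a uniform target, a step of Hamiltonian Monte Carlo (HMC) with reflections is a billiard flight. We ask how long one flight must be to forget its starting point, and obtain three results. First, for the regular $N$-gon with $N\to\infty$ and a uniform initial state, we find the limit law of time averages and the joint limit law of the two ends of a long flight. Decorrelation takes place at lengths $T=e^{sN}$. Second, in any Cartesian power of this polygon, the squared norms of successive HMC points have correlation $\frac13T^{-32/(9N)}+o(1)$, uniformly in the dimension and in the travel time $T\ge N$. Third, in a right triangle with an arbitrary angle $\delta\to0$, the corresponding correlation tends to $1/3$ when $T\to\infty$ with $\delta\log(1/\delta)\log T\to0$. We also find the exact rate at which the angular momentum spreads in such a triangle, while it stays away from its extreme values.

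**Key-words:** HMC, billiard walk, polytope, regular polygon, correlation, renormalization

# 1 Introduction

## 1.1 Decorrelation by reflections: an open question

**Sampling with reflections.** HMC with reflections [1] and the billiard walk [2] sample a polytope by alternating two operations. They draw a fresh momentum, then follow a trajectory which bounces off the facets. Chevallier, Pion and Cazals [1] use such a walk in the volume algorithm of Cousins and Vempala [3]. They attribute its efficiency to the reflections, and leave open the speed at which reflections decorrelate successive points.

**Mixing bounds.** Eberle and Lörler [4] prove that a billiard with momentum refreshments, in a smooth convex domain, has relaxation time of the order of the diameter. Reflected dynamics are also used in recent oracle bounds [5]. These analyses rely on repeated randomization. To isolate the effect of reflections, one must consider a single flight.

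**Billiards in polygons.** Almost every trajectory equidistributes in a polygon whose angles are rational multiples of $\pi$ [6], with a power saving that depends on the polygon [7]. A recent preprint [8] establishes ergodicity for triangles with an irrational angle. For regular polygons, every direction is periodic or uniquely ergodic [9], the Lyapunov exponents are known [10], and quantitative questions are studied in [11]. These results concern a fixed table as time tends to infinity. They do not say when equidistribution sets in.

The regular $N$-gon is a natural test case, since it is close to the disk, where angular momentum is conserved. See [12] for a numerical comparison. Each reflection changes the angular momentum by about $1/N$, so independent reflections would erase it after about $N^2$ bounces. We show that exponentially many are needed, and we compute the whole transition.

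**Earlier ideas used here.** The affine symmetries of section 2.2 are due to Veech [9]. Smillie and Ulcigrai [13] use such symmetries to renormalize trajectories, and their action on directions is a Bowen–Series map [14]. Lemma 4 is an elementary counterpart of the splitting of cohomology into planes used in [10].

The closest limit theorems known to us concern circle rotations. They are Kesten's Cauchy law and discrepancy law [15, 16], and the temporal limit theorems of Dolgopyat and Sarig [17]. The staircase surface of [18] gives a geometric model for such sums. Our Poisson limit is an analogue of Doeblin's theorem on large partial quotients [19]. None of these theorems is assumed in our proofs.

## 1.2 Contributions

All results concern a uniform target and one flight, with no cap on the number of reflections.

1. In section 2, we treat the regular $N$-gon with a uniform initial state, as $N,T\to\infty$ with $(\log T)/N\to s$. Time averages converge in law to explicit series built from a Poisson process (Theorem 1). The two ends of the flight have an explicit joint limit law, which is a product law only for $s=\infty$ (Theorem 2).

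2. In section 3.1, we apply this to $\|q\|^2$, the statistic on which the estimators of [3] depend. In every power of the $N$-gon, its correlation between successive points is $\frac13T^{-32/(9N)}+o(1)$ for $T\ge N$.

3. In section 3.2, we treat right triangles with any small angle $\delta$. For most directions, and away from extreme values, the arccosine of the absolute angular momentum sweeps an interval of length $\frac{8}{\pi^2}\delta\log(1/\delta)\log T+o(1)$ (Theorem 3). It follows that decorrelation in an integer triangle can take a time doubly exponential in its bit size.

**Remark 1.** *The letter $C$ and the constants in $O(\cdot)$ may depend on parameters held fixed, such as $k$, $s$ and $\varepsilon$. They never depend on $N$ or $\delta$. We always take $N$ large.*

# 2 One flight in a regular polygon

## 2.1 Flights and folded paths

Let $\delta=\pi/N$, and write
$$n(\theta)=(\cos\theta,\sin\theta),\quad e(\theta)=(-\sin\theta,\cos\theta),\quad n_j=n(j\delta),\quad e_j=e(j\delta).$$
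The polygon $K_N$ has vertices $z_a=n_{2a}$, $a\in\mathbb Z$. Its unit speed billiard flow $\Phi_t$ preserves the uniform law on $K_N\times S^1$. The angular momentum of a state $(q,u)$ and the time average of a function $f$ are
$$b(q,u)=q_1u_2-q_2u_1,\qquad A_Tf=\frac1T\int_0^Tf\circ\Phi_t\,dt.$$

**Definition 1** (flight)**.** *Fix a positive random variable $V$ with a density. A flight at scale $T$ starts from a uniform state $(q,u)$, independent of $V$, and ends at $(q',u')=\Phi_{VT}(q,u)$.*

An HMC step with momentum $p\sim\mathcal N(0,I_2)$ and travel time $T$ has $V=\|p\|$. A travel time uniform in $[0,T]$ multiplies $V$ by a uniform variable. The billiard walk has $V$ exponential. A trajectory of length $T$ makes about $2T/\pi$ reflections on average.

Glue each side of $K_N$ to itself by the half-turn about its midpoint. This gives a flat surface $Y$, singular at the vertices and at the midpoints, on which vectors are defined up to sign.

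**Definition 2** (folded path)**.** *A folded path with vector $w$ is a straight path $\gamma:[0,1]\to Y$ with velocity $\pm w$ which avoids the singular points. Seen in $K_N$, on reaching a side it jumps to the symmetric point of that side and reverses its velocity.*

We discard the null set of initial states whose folded path meets a singular point.

**Lemma 1.** *Let $u=e(\theta)$, and let $\gamma$ be the folded path from $q$ with initial velocity $Tu$. Then $b(\Phi_{tT}(q,u))=\gamma(t)\cdot n(\theta)$.*

*Proof.* Let $\rho$ be the symmetry of $K_N$ about the perpendicular bisector of a side. A bounce on that side maps $(x,v)$ to $(x,-\rho v)$. Applying $\rho$ gives $(\rho x,-v)$, which is the folding rule. After $\varkappa$ bounces, the folded state $(\gamma(t),(-1)^\varkappa u)$ is therefore the image of the billiard state under an isometry of determinant $(-1)^\varkappa$. The two signs cancel in $b$. □

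## 2.2 Shortening a path via affine involutions

The segments $[z_a,z_{a'}]$ with $a+a'\equiv j \pmod N$ are parallel to $e_j$. We call them *$j$-diagonals*, even when they are sides. They cut $K_N$ into *$j$-strips*, and each side lies in a single closed $j$-strip.

Put $\varphi_j(x)=\arccos(x\cdot n_j)$. On a $j$-strip, $\varphi_j$ ranges over an interval of length $2\delta$. Lifting $x$ to the unit sphere of $\mathbb R^3$ and using the triangle inequality gives
$$|\varphi_j(x)-\varphi_l(x)|\le|j-l|\delta.\tag{1}$$

**Lemma 2.** *A folded path with $\|w\|<\delta^2$, not parallel to $e_j$, stays within two adjacent $j$-strips.*

*Proof.* Inside a strip, let $h$ be the signed distance to its midline, and write the velocity as $\epsilon w$ with $\epsilon=\pm1$. A fold on a side transverse to the strip negates both $h$ and $\epsilon$. Hence $\epsilon h$ is continuous, with constant derivative $w\cdot n_j\neq 0$. Between consecutive meetings with $j$-diagonals, it must change by the width of the strip, which is at least $2\sin^2\delta>\delta^2$. So there is at most one meeting. □

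Let $D_j$ be the linear map with $D_je_j=e_j$ and $D_je_{j+1}=-e_{j+1}$.

**Lemma 3.** *There is an area preserving involution $\tau_j$ of $Y$ which preserves every $j$-strip and every $(j+1)$-strip. If $\gamma$ is a folded path with vector $w$, then $\tau_j\circ\gamma$ is a folded path with vector $D_jw$.*

*Proof.* The $j$- and $(j+1)$-diagonals form a zigzag which begins and ends with a side. It cuts $K_N$ into triangles. Each has one edge parallel to $e_j$, one parallel to $e_{j+1}$, and a side of $K_N$ as its base.

A triangle with its base folded is the quotient of a parallelogram by its central symmetry. In coordinates along $e_j$ and $e_{j+1}$, it is $[-1,1]^2/\pm1$. On this quotient, define $\tau_j(x_1,x_2)=(x_1,-x_2)$.

This map reverses each of the two diagonals bounding the triangle about its midpoint. The definitions therefore agree on shared diagonals and respect the folds of the two extreme ones. In a flat chart centered at the midpoint of a diagonal, the map has the same linear expression $\pm D_j$ on both sides of it. Thus $\tau_j$ is locally affine with derivative $\pm D_j$, and it preserves the singular set. Each strip in the statement is a union of triangles. □

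Say that $w$ is in *sector $j$* if $\pm w=ae_j+a'e_{j+1}$ with $a,a'>0$. Start from a folded path $\gamma_0$ with vector $w_0=Te(\theta)$, and put $j_0=\lfloor\theta/\delta\rfloor$. Define
$$\gamma_{i+1}=\tau_{j_i}\circ\gamma_i,\qquad w_{i+1}=D_{j_i}w_i,\qquad j_{i+1}=j_i+r_i,$$
where the *jump* $r_i\in(-N/2,N/2]$ is the nonzero integer for which $w_{i+1}$ is in sector $j_{i+1}$. This is well defined for all but countably many directions. Set
$$\beta_i=r_i\delta,\qquad \sigma_i=\log(\|w_0\|/\|w_i\|).$$
These numbers depend only on $\theta$. We check in section 2.4.1 that $\sigma_i$ increases to infinity, with increments at most $\log N$. By Lemma 3 and Eq. (1),
$$|\varphi_{j_{i+1}}(\gamma_{i+1}(t))-\varphi_{j_i}(\gamma_i(t))|\le|\beta_i|+2\delta\le3|\beta_i|.\tag{2}$$

## 2.3 Transfer of time averages

Let $U_k$ be the Chebyshev polynomial of the second kind, and put
$$\chi_k(\beta)=\frac{U_k(\cos\beta)}{k+1}=\frac{\sin((k+1)\beta)}{(k+1)\sin\beta}.$$
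This function is smooth and even, with $|\chi_k|\le\chi_k(0)=1$.

Fix $k$ and let $m=k+1$. Let $H_j(x)$ be the continuous function of $x\cdot n_j$ which is affine on each $j$-strip and equals $\cos(m\varphi_j(x))/m$ at the vertices. Write $\nabla H_j=\psi_jn_j$. The slope $\psi_j$ is constant on each $j$-strip. Since $U_k(y)$ is the derivative of $\cos(m\arccos y)/m$,
$$\psi_j(x)=U_k(x\cdot n_j)+O(\delta).\tag{3}$$
Define
$$M_j(\gamma)=\int_0^1\psi_j(\gamma(t))\,dt,\qquad \mathbf m_i=\big(M_{j_i}(\gamma_i),M_{j_i+1}(\gamma_i)\big)^{\mathsf T}.$$

**Lemma 4.** *There are stochastic $2\times2$ matrices $P_i$ such that*
$$\mathbf m_i=\chi_k(\beta_i)\,P_i\,\mathbf m_{i+1}+O\big(\delta|\beta_i|+N/\|w_{i+1}\|\big).$$

*Proof.* We have $mH_l(z_a)=\cos(m(2a-l)\delta)$, which is a sinusoid in $l$. For any integers $j,r$, the function
$$G=\sin(m\delta)H_{j+r}-\sin(mr\delta)H_{j+1}+\sin(m(r-1)\delta)H_j$$
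therefore vanishes at the vertices. It is affine on each side, so it vanishes on $\partial K_N$. Also $|G|\le C\delta(|r|+1)$.

Let $\gamma$ have vector $w=\|w\|e(j\delta+\alpha)$, with $0<\alpha<\delta$. Each piece of $\gamma$ joining two boundary points contributes zero to $\int_0^1w\cdot\nabla G(\gamma(t))\,dt$. This integral is thus at most $2\|G\|_\infty$ in absolute value. As $w\cdot n_{j+r}=\|w\|\sin(r\delta-\alpha)$, we obtain
$$\begin{aligned}\sin(m\delta)\sin(r\delta-\alpha)M_{j+r}={}&\sin(mr\delta)\sin(\delta-\alpha)M_{j+1}\\&+\sin(m(r-1)\delta)\sin(\alpha)M_j+O\big(\delta(|r|+1)/\|w\|\big).\end{aligned}$$

Suppose $|r|\le N/2+1$ and $r\notin\{0,1\}$. Then $|\sin(r\delta-\alpha)|\ge\delta(|r|+1)/C$. Dividing by $m\sin\delta\,\sin(r\delta-\alpha)$ gives
$$\chi_k(\delta)M_{j+r}=\omega\,\chi_k(r\delta)M_{j+1}+\omega'\chi_k((r-1)\delta)M_j+O(N/\|w\|),\tag{4}$$
where
$$\omega=\frac{\sin(r\delta)\sin(\delta-\alpha)}{\sin\delta\,\sin(r\delta-\alpha)},\qquad \omega'=\frac{\sin((r-1)\delta)\sin\alpha}{\sin\delta\,\sin(r\delta-\alpha)}.$$
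These weights are nonnegative and sum to one. For $r\in\{0,1\}$, Eq. (4) holds trivially.

Apply Eq. (4) to $\gamma_{i+1}$, with $j=j_{i+1}$ and $r\in\{-r_i,1-r_i\}$. By Lemma 3, the two values of $M_{j+r}$ are the entries of $\mathbf m_i$. Since $|\chi_k'(\beta)|\le C|\beta|$, both values of $\chi_k$ on the right are $\chi_k(\beta_i)+O(\delta|\beta_i|)$. Finally, $\chi_k(\delta)=1+O(\delta^2)$ and the $M_l$ are bounded. □

## 2.4 Convergence result

Let $\mu$ be the uniform law on $\mathbb D\times S^1$, with $\mathbb D$ the closed unit disk. Under $\mu$, the variable $b$ has the semicircle density $\frac2\pi\sqrt{1-b^2}$, for which the $U_k$ form an orthonormal basis. Put $\hat f_k=\int f\,U_k(b)\,d\mu$.

For $s\ge0$, let $\Pi_s$ be a Poisson process on $(-\pi/2,\pi/2]\setminus\{0\}$ with intensity
$$\frac{2s}{\pi}\,\frac{d\beta}{\sin^2\beta}.$$
Let $b^*$ be an independent semicircle variable, and define
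$$Z_k=\prod_{\beta\in\Pi_s}\chi_k(\beta),\qquad W_s(f)=\sum_{k\ge0}\hat f_k\,Z_k\,U_k(b^*).$$
The products converge because $\sum_{\beta\in\Pi_s}\beta^2<\infty$ almost surely. The series converges in $L^2$.

**Theorem 1.** *Let $N,T\to\infty$ with $(\log T)/N\to s\in[0,\infty)$, and let the initial state be uniform on $K_N\times S^1$. For continuous $f,g$ on $\mathbb D\times S^1$ and fixed $c,c'>0$, the pair $(A_{cT}f,A_{c'T}g)$ converges in law to $(W_s(f),W_s(g))$.*

*Proof.* We first take $f=U_k(b)$. Run the construction of section 2.2 with $\|w_0\|=T$. The path of length $cT$ has the same jumps and the same starting points $\gamma_i(0)$, and has vectors $cw_i$. From now on, $\gamma_i$ refers to this path.

Let $J$ be the last index with $\|w_J\|\ge N^3$, or $0$ if there is none. Let $J'$ be the first index with $\|w_{J'}\|\le\delta^3$. The numbers $\sigma_i$ lie in a deterministic interval of length $O(N)$ for $i<J$, and in one of length $O(\log N)$ for $J\le i<J'$. By Lemma 5 below, with probability tending to one,
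$$J\le\sum_{i<J}|r_i|\le N^{3/2},\qquad\sum_{J\le i<J'}|r_i|\le N^{1/2}.\tag{5}$$

Put $b_N^*=\gamma_{J'}(0)\cdot n_{j_{J'}}$ and $Z_k^N=\prod_{i<J}\chi_k(\beta_i)$. On the event (5), Lemma 2 and Eq. (2) give $\gamma_J(t)\cdot n_{j_J}=b_N^*+o(1)$ for all $t$. By Eq. (3), both entries of $\mathbf m_J$ are $U_k(b_N^*)+o(1)$.

Now iterate Lemma 4. Stochastic matrices fix constant vectors and do not increase the sup norm. The accumulated error is $O(\delta^2N^{3/2}+JN/N^3)=o(1)$. With Lemma 1 and Eq. (3), this gives
$$A_{cT}\big(U_k(b)\big)-Z_k^N\,U_k(b_N^*)\longrightarrow0\tag{6}$$
in probability, and in $L^2$ by boundedness. Neither $Z_k^N$ nor $b_N^*$ depends on $c$.

The maps $\tau_j$ preserve area. Given the direction, $\gamma_{J'}(0)$ is therefore uniform on $K_N$. Hence $b_N^*$ is asymptotically a semicircle variable independent of the jumps. By Lemma 7, the $Z_k^N$ converge jointly in law to the $Z_k$. This proves the theorem for polynomials in $b$.

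Now let $f$ be continuous. For fixed $T_0$, the average $A_{T_0}f$ in $K_N$ converges at interior states to the same average in the disk, because the successive impact points and normals converge. In the disk, the billiard map on almost every level set of $b$ is an irrational rotation. The disk averages thus converge in $L^2(\mu)$ to $\mathbb E_\mu[f\mid b]=\sum_k\hat f_kU_k(b)$.

Given $\varepsilon>0$, all large enough $T_0$ and $k_0$ therefore satisfy
$$\limsup_{N}\Big\|A_{T_0}f-\sum_{k\le k_0}\hat f_kU_k(b)\Big\|_2\le\varepsilon.$$
The operator $A_{cT}$ is a contraction of $L^2$, and
$$\|A_{cT}A_{T_0}f-A_{cT}f\|_\infty\le2T_0\|f\|_\infty/(cT).\tag{7}$$
The same holds for $g$. Letting $\varepsilon\to0$ reduces the statement to the polynomial case. □

**Theorem 2.** *Let $N,T\to\infty$ with $(\log T)/N\to s\in[0,\infty]$. For a flight at scale $T$ in $K_N$, and continuous $f,g$ on $\mathbb D\times S^1$,*
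$$\mathbb E\big[f(q,u)\,g(q',u')\big]\longrightarrow\hat f_0\hat g_0+\sum_{k\ge1}e^{-\lambda_ks}\hat f_k\hat g_k,\qquad\lambda_k=\frac{4k(k+2)}{3(k+1)}.$$

*Proof.* Call the claimed limit $\Gamma$, and suppose first that $s<\infty$. With $m=k+1$, Fejér's formulas read
$$\chi_k(\beta)^2=\frac1{m^2}\sum_{|l|<m}(m-|l|)\cos 2l\beta,\qquad\int_{-\pi/2}^{\pi/2}\frac{1-\cos2l\beta}{\sin^2\beta}\,d\beta=2\pi|l|.$$
Since $\sum_{|l|<m}(m-|l|)|l|=(m^3-m)/3$,
$$\mathbb EZ_k^2=\exp\Big(-\frac{2s}\pi\int_{-\pi/2}^{\pi/2}\frac{1-\chi_k^2}{\sin^2\beta}\,d\beta\Big)=\exp\Big(-\frac{4s}3\Big(m-\frac1m\Big)\Big)=e^{-\lambda_ks}.$$
Theorem 1 and orthonormality then give $\mathbb E[A_{cT}f\cdot A_{c'T}g]\to\Gamma$. By invariance of the uniform law, this expectation is within $2\|f\|_\infty\|g\|_\infty c/c'$ of $\mathbb E[f\cdot A_{c'T}g]$. Letting $c\to0$, we get
$$\mathbb E[f\cdot A_{c'T}g]\to\Gamma\quad\text{for every }c'>0.\tag{8}$$

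If $s=\infty$, apply Eq. (7) with $T_0=e^{s'N}$ for a fixed $s'>0$. It gives
$$\limsup\|A_{c'T}g-\hat g_0\|_2^2\le\sum_{k\ge1}e^{-\lambda_ks'}\hat g_k^2.$$
Letting $s'\to\infty$ proves Eq. (8) in this case too.

By Eq. (8), the bounded functions $c\mapsto\mathbb E[f\cdot g\circ\Phi_{cT}]$ converge weak-$*$ in $L^\infty(0,\infty)$ to the constant $\Gamma$. Integrating against the density of $V$ finishes the proof. □

**Remark 2.** *The functions $U_k(\frac12\mathrm{tr})$ are the characters of $SU(2)$. Theorem 1 thus identifies the limiting distribution of $b$ along one trajectory. It is that of the half-trace of a product of independent matrices, uniform on the conjugacy classes with half-traces $b^*$ and $\cos\beta$, $\beta\in\Pi_s$.*

### 2.4.1 Lemmas used in the proof

For later use, $\delta>0$ is here any small real number, and $N=\lfloor\pi/\delta\rfloor$. Let $I=(-\delta/2,\delta/2)$ and $I_r=I+r\delta$, viewed as arcs of $\mathbb R/\pi\mathbb Z$. Define $\eta_i\in I$ by $w_i\parallel e((j_i+\frac12)\delta+\eta_i)$. We take $\eta_0$ uniform on $I$.

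**The map on directions.** Put $\kappa=\tan(\delta/2)$ and $\xi=(\tan\eta)/\kappa$. The vector $ae_j+a'e_{j+1}$ has $\xi=(a'-a)/(a'+a)$. So $D_j$ acts on angles by the involution $D:\xi\mapsto1/\xi$, which exchanges $I$ and its complement. We have
$$D\eta_i\in I_{r_i},\qquad\eta_{i+1}=D\eta_i-r_i\delta.$$
If $\pi/\delta$ is not an integer, the arcs $I_r$ with $-N/2<r\le N/2$ leave a gap of length less than $\delta$ near $\pi/2$. When $D\eta_i$ falls in this gap, we set $r_i=N$ and say that the sequence *stops*.

Computing the two norms gives $\sigma_{i+1}-\sigma_i=\ell(\eta_i)$, where
$$\ell=\frac12\log\frac{1+\kappa^2\xi^2}{\kappa^2+\xi^2},\qquad\frac{1-\xi^2}8\le\ell\le\min\Big(\log\frac1{|\xi|},\log\frac1\kappa\Big).\tag{9}$$
Let $y=\min(a,a')/\max(a,a')=(1-|\xi|)/(1+|\xi|)$. The relation $e_{j-1}+e_{j+1}=2\cos\delta\,e_j$ shows that
$$y_i<1/3\ \Longrightarrow\ |r_i|=1\ \text{ and }\ 1/y_{i+1}=1/y_i-2\cos\delta.\tag{10}$$
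In that case, the vector $e_l$ carrying the larger coefficient does not change. By Eq. (10), $y_i$ cannot tend to zero. By Eq. (9), $\sigma_i\to\infty$ unless the sequence stops.

**An invariant measure.** On $\Omega=I\times I^c$, consider the measure and the map
$$d\nu=\frac{d\eta\,d\eta'}{\sin^2(\eta-\eta')}=\frac{d\xi\,d\xi'}{(\xi-\xi')^2},\qquad B(\eta,\eta')=(D\eta-r\delta,\ D\eta'-r\delta),$$
where $D\eta\in I_r$. The branch of index $r$ has image $I\times I_{-r}$, so $B$ is injective on its domain. It preserves $\nu$, because $D$ and rotations do. The involution $\iota(\eta,\eta')=(D\eta',D\eta)$ also preserves $\nu$.

The first marginal of $\nu$ is $2\,d\xi/(1-\xi^2)$, which equals $dy/y$ on each half of $I$. Write $\nu(f)=\int f(\eta)\,d\nu$. As $\delta\to0$, dominated convergence gives
$$\nu(\ell)\to\int_{-1}^1\frac{2\log(1/|\xi|)}{1-\xi^2}\,d\xi=\frac{\pi^2}2.\tag{11}$$
Moreover,
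$$\nu(r_0=r)=\nu(I\times I_r)=\big(1+O(1/|r|)\big)\frac{\delta^2}{\sin^2r\delta}\qquad(2\le|r|\le N/2),\tag{12}$$
and the stopping set has measure $O(N^{-2})$.

**Lemma 5.** *Let $\mathcal W$ be an interval of length $S\ge1$. For $f\ge0$ and $M\ge6$,*
$$\mathbb E\sum_{\sigma_i\in\mathcal W}f(\eta_i)\le CS\,\nu(f),\qquad\mathbb P\Big(\sum_{\sigma_i\in\mathcal W}|r_i|>M\Big)\le CS\,\frac{\log M}M.$$

*Proof.* Let $\ell^\flat=\min(\ell,1)$. By Eq. (9), the uniform law on $I$ is at most $C$ times the first marginal of $\ell^\flat\,d\nu$. Changing variables by $B^i$ in the $i$-th term bounds the expectation by
$$C\int f(z)\sum_{i\ge0}\ell^\flat(B^{-i}z)\,\mathbf 1\big\{\ell(B^{-1}z)+\dots+\ell(B^{-i}z)\in\mathcal W\big\}\,d\nu(z),$$
with undefined terms omitted. In the inner sum, the first nonzero term is at most $1$, and the others add up to at most $S$. This proves the first bound.

Suppose $\sigma_i\in\mathcal W$ and $y_i<1/M$. For $0\le l\le1/(4y_i)$, Eqs. (9) and (10) give $y_i\le y_{i+l}\le2y_i$ and $\sigma_{i+l}\le\sigma_i+2$. The sum of $f=y\mathbf 1\{y<2/M\}$ over the interval lengthened by $2$ is then at least $1/4$. Since $\nu(f)=4/M$, such an index $i$ exists with probability at most $CS/M$.

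Otherwise, $\sum|r_i|>M$ forces the sum of $f=\min(|r|,M)\mathbf 1\{y\ge1/M\}$ to be at least $M$. By Eq. (12), $\nu(f)\le C\log M$, and Markov's inequality applies. □

Let $R=\lceil N^{2/3}\rceil$, and call a step *large* if $|r_i|\ge R$. Cutting the sequence after each large step divides it into *excursions*. In the next lemma, a sequence which stops is restarted from an independent uniform angle. Let $f^\Sigma(\eta_0)$ be the sum of $f(\eta_i)$ over the first excursion. Put $E=\iota\{|r_0|\ge R\}$, so that $\nu(E)\asymp1/R$.

**Lemma 6.**

1. *For $f\ge0$, $\mathbb Ef^\Sigma=(1+O(1/R))\,\nu(f)/\nu(E)$.*
2. *If $Q=O(N/R)$, the lists of jumps of the first $Q$ excursions can be coupled with $Q$ independent copies of the first list, so as to agree with probability $1-o(1)$.*
3. *If $N/\log^2N\le S=O(N)$, the number of excursions completed before $\sigma_i$ exceeds $S$ is $(1+o(1))\,2S\nu(E)/\pi^2$ in probability.*

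*Proof.* 1. The set $E$ consists of the pairs with $\eta'\notin\bigcup_{|r|<R}I_r$. The first marginal of $\nu|_E$ thus has constant density, up to a factor $1+O(1/R)$.

The map $B$ sends $\{|r_0|<R\}$ bijectively onto $\Omega\setminus E$. Hence the sets
$$B^i\big(E\cap\{\text{steps }0,\dots,i-1\text{ are not large}\}\big),\qquad i\ge0,$$
are disjoint, and $\int_Ef^\Sigma\,d\nu\le\nu(f)$.

Taking $f=\ell$ shows that $\ell^\Sigma<\infty$ almost everywhere. As $\sigma_i\to\infty$ in the absence of a stop, almost every orbit makes a large step. Since $B^{-1}=\iota B\iota$ outside $E$, almost every backward orbit reaches $E$. The sets above therefore cover $\Omega$ up to a null set, and the inequality is an equality.

2\. Fix jumps $r_0,\dots,r_{i-1}$, with the last one large and not a stop. Every branch is onto, so $\eta_i$ ranges over all of $I$. The map $\eta_i\mapsto\eta_0$ is induced by a linear map $L$ of determinant $\pm1$. We have $e^{\sigma_i}=\|Le(\eta_i)\|$, and the conditional density of $\eta_i$ is proportional to $\|Le(\eta_i)\|^{-2}$.

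The map $L$ sends all directions outside $I_{-r_{i-1}}$ into $I$. So the sinusoid $Le(\eta)\cdot e(0)$ vanishes at some $\eta^*$ in the closure of $I_{-r_{i-1}}$. On $I$, it follows that
$$\|Le(\eta)\|=\mathrm{const}\cdot|\sin(\eta-\eta^*)|\,(1+O(\delta^2)).$$
This is constant up to a factor $1+O(1/R)$. Given all previous jumps, each excursion therefore starts within total variation $O(1/R)$ of the uniform law. The total coupling error is $O(Q/R)=o(1)$.

3\. The same estimate, applied also to the gap, shows that $\ell^\Sigma$ is within $O(1/R)$ of a function of the list of jumps. For any $f\ge0$,
$$(f^\Sigma)^2\le2\,(f\cdot f^\Sigma)^\Sigma.\tag{13}$$
By Eq. (9), the first marginal of $\ell\,d\nu$ is at most $C\log N$ times the uniform law. Hence
$$\mathbb E(\ell^\Sigma)^2\le CR\,\nu(\ell\cdot\ell^\Sigma)\le CR\log N\cdot\mathbb E\ell^\Sigma=O(R^2\log N).$$
A sum of $O(S/R)$ independent copies has variance $O(SR\log N)=o(S^2)$. By Eq. (11), each copy has mean $(1+o(1))\pi^2/(2\nu(E))$. Chebyshev's inequality and part 2 give the claim. □

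**Lemma 7.** *If $\delta=\pi/N$ and $S/N\to s\in[0,\infty)$, the products $\prod_{\sigma_{i+1}\le S}\chi_k(\beta_i)$ converge in law to $Z_k$, jointly for finitely many $k$.*

*Proof.* Fix $\varepsilon>0$, and consider first the jumps with $|\beta_i|\ge\varepsilon$. If $s=0$, Lemma 5 shows that with probability $1-o(1)$ there are none.

Let $s>0$. Each excursion has exactly one large jump. By Lemma 6 and Eq. (12), its angle lies in an interval $\mathcal J\subset\{|\beta|\ge\varepsilon\}$ with probability
$$(1+o(1))\,\frac{\delta}{\nu(E)}\int_{\mathcal J}\frac{d\beta}{\sin^2\beta}=o(1).$$
The excursions may be taken independent, and there are $(1+o(1))2S\nu(E)/\pi^2$ of them. Since $2S\delta/\pi^2\to2s/\pi$, the Poisson limit theorem shows that these angles converge to $\Pi_s$ restricted to $\{|\beta|\ge\varepsilon\}$.

The product of the remaining factors differs from $1$ by at most $C\sum\beta_i^2$, summed over $|\beta_i|<\varepsilon$. By Lemma 5, the terms with $|r_i|\ge2$ have total expectation $O(N\delta^2\cdot\varepsilon/\delta)=O(\varepsilon)$. Those with $|r_i|=1$ contribute at most $\delta^2N^{3/2}$ with probability $1-o(1)$. Let $\varepsilon\to0$. □

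# 3 Application: correlations between successive HMC points

## 3.1 Products of polygons

For $s>0$, Theorem 2 gives the limit density of the pair of positions $(q,q')$ with respect to the uniform law on $\mathbb D^2$:
$$1+\sum_{l\ge1}e^{-\lambda_{2l}s}\,\mathcal P_l(2\|q\|^2-1)\,\mathcal P_l(2\|q'\|^2-1),$$
where $\mathcal P_l$ is the Legendre polynomial. Indeed, the average over $u$ of $\sum_kU_k(b)t^k=(1-2bt+t^2)^{-1}$ is
$$\big(1-2(2\|q\|^2-1)t^2+t^4\big)^{-1/2}=\sum_{l\ge0}\mathcal P_l(2\|q\|^2-1)\,t^{2l}.\tag{14}$$

The polytope $K_N^d\subset\mathbb R^{2d}$ has $dN$ facets. Its covariance matrix is scalar, so it is already isotropic up to scale.

**Corollary 1.** *Take one HMC step $q\mapsto q'$ in $K_N^d$, with uniform target, uniform start and standard Gaussian momentum. Let the travel time be $T$, or uniform in $[0,T]$. Then*
$$\lim_{N\to\infty}\ \sup_{d\ge1,\ T\ge N}\Big|\operatorname{Corr}\big(\|q\|^2,\|q'\|^2\big)-\tfrac13\,T^{-32/(9N)}\Big|=0.$$

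*Proof.* The starting point in one factor is independent of the endpoint in any other. Both the covariance and the variances are thus proportional to $d$, and we may take $d=1$.

Along any sequence of pairs $(N,T)$, pass to a subsequence with $(\log T)/N\to s\in[0,\infty]$. Under $\mu$, the function $f=2\|q\|^2-1$ is uniform on $[-1,1]$, with variance $1/3$. By Eq. (14), its only nonzero coefficient is $\hat f_2=1/3$. By Theorem 2, the covariance tends to $e^{-\lambda_2s}/9$, and $\lambda_2=32/9$. □

For fixed $\varepsilon\in(0,1/3)$, the travel time beyond which this correlation stays below $\varepsilon$ is therefore
$$\exp\Big(\Big(\frac9{32}\log\frac1{3\varepsilon}+o(1)\Big)N\Big).$$

## 3.2 Thin right triangles with an arbitrary angle

Let $\Delta_\delta$ be the right triangle with vertices $0$, $n_0$ and $\cos\delta\,n_1$. Its angle at the origin is $\delta$, now any small real number. Its billiard also describes two elastically colliding masses on a segment, with mass ratio $\tan^2\delta$. The quantity $|b|$ is then proportional to the classical adiabatic invariant. Write $\varphi(t)=\arccos|b(\Phi_t(q,u))|\in[0,\pi/2]$.

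**Lemma 8.** *In the setting of section 2.4.1, let $S\asymp N/\log N$ and $M=N/\sqrt{\log N}$. With probability $1-o(1)$, all steps with $\sigma_i<S$ have $|r_i|\le M$, and*
$$\sum_{\sigma_i<S,\ |r_i|\ge2}|r_i|=\big(4/\pi^2+o(1)\big)\,S\log N.$$

*Proof.* By Lemma 5, a jump exceeding $M$ occurs with probability $O(S/M)=o(1)$. This includes the possibility of a stop.

Let $f=|r|\mathbf 1\{2\le|r|\le M\}$. Eq. (12) gives $\nu(f)=(2+o(1))\log N$ and $\nu(f^2)=O(M)$. For $|r|\ge2$, the first marginal of $\nu$ on $I\times I_{-r}$ is within a constant factor of a uniform measure. Hence
$$\nu(f\cdot f^\Sigma)\le\nu(f^2)+C\nu(f)\,\mathbb Ef^\Sigma=O(M+R\log^2N)=O(M).$$
By Eq. (13), $\mathbb E(f^\Sigma)^2=O(RM)$. The sum over $O(S/R)$ independent excursions thus has variance $O(SM)=o(S^2\log^2N)$. By Lemma 6, the sum in the statement is $(1+o(1))\,2S\nu(f)/\pi^2$ in probability. □

**Theorem 3.** *Fix $s\ge0$ and $\varepsilon>0$, and put $a=8s/\pi^2$. Let $\delta\to0$ and $T\ge1$, with $\delta\log(1/\delta)\log T\to s$. Outside a set of directions $u$ of measure $o(1)$, every nonsingular trajectory in $\Delta_\delta$ with*
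$$a+\varepsilon\le\varphi(0)\le\pi/2-a-\varepsilon$$
*satisfies, uniformly in its starting point,*
$$\max_{t\le T}\varphi(t)-\min_{t\le T}\varphi(t)=a+o(1).$$

*Proof.* We may assume $0<a<\pi/4$, since the case $s=0$ follows by monotonicity in $T$.

**Good directions.** Write $u=\pm e(\theta)$ with $|\theta|<\pi/2$. The assumption on $\varphi(0)$ gives $q\cdot n(\theta)=\cos\varphi(0)$. Define $w_i$, $j_i$ and $r_i$ as before, and let $J'$ be the first index with $\|w_{J'}\|\le\delta^3$.

For uniform $\theta$, the density of $\eta_0$ is at most twice the uniform one. By Lemma 8, outside a set of directions of measure $o(1)$, the sequence reaches $J'$ without stopping, and
$$\max_{i<J'}|\beta_i|=o(1),\qquad\sum_{i<J',\ |r_i|\ge2}|\beta_i|=a/2+o(1).\tag{15}$$
By Lemma 5, we may also assume that the steps with $\|w_{i+1}\|<10$ contribute $o(1)$ to this sum.

**A planar model.** Let $K$ be the convex hull of the points $n_{2l}$ with $|2l\delta-\theta|\le3\pi/4$, and fold its short sides as before. The part of $K$ where $x\cdot n(\theta)>0$ is covered by copies of $\Delta_\delta$ reflected in rays through the origin. As in Lemma 1, a folded path $\gamma$ with vector $Tu$ in this region projects to a billiard trajectory of $\Delta_\delta$, with $|b|=\gamma\cdot n(\theta)$.

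If $|j\delta-\theta|\le1/2$, the zigzag of Lemma 3 exists in $K$ throughout the cap $\{\varphi_j\le\pi/2-\varepsilon/4\}$. The map $\tau_j$ was built triangle by triangle, so it is defined on this cap. Lemma 2 and Eq. (2) hold there as well.

**The paths stay in the caps.** Group each maximal block of steps with $y_i<1/3$ into one *move*, and count each other step as a move. The latter steps have $\ell\ge1/2$, so there are $O(\log(T/\delta))=o(1/\delta)$ moves before $J'$.

During a block, all sectors are adjacent to one vector $e_l$, and all maps preserve the $l$-strips. The quantities $j_i\delta$ and $\varphi_{j_i}$ therefore change by $O(\delta)$ over the whole block. By Eqs. (2) and (15), they change by at most $a/2+o(1)$ over any range of steps. In particular, $|j_i\delta-\theta|\le1/2$.

By induction, the points $x_0=q$ and $x_{i+1}=\tau_{j_i}x_i$ are well defined. Let $\gamma_{J'}$ be the short folded path from $x_{J'}$ with the transported initial velocity, and pull it back by $\gamma_i=\tau_{j_i}\circ\gamma_{i+1}$. Lemma 2 and backward induction give
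$$|\varphi_{j_i}(\gamma_i(t))-\varphi(0)|\le a+o(1).$$
All these values lie in $[\varepsilon/2,\pi/2-\varepsilon/2]$. So each pullback is legitimate, and $\gamma_0$ represents the original trajectory.

**The range.** Let $[\varphi_i^-,\varphi_i^+]$ be the smallest interval containing the values of $\varphi_{j_i}\circ\gamma_i$. A block, or a single step with $|r_i|=1$, changes its length by $O(\delta)$.

Consider a step with $|r_i|\ge2$ and $\|w_{i+1}\|\ge10$. Along $\gamma_{i+1}$, the function $\varphi_{j_{i+1}}$ changes by $O(\delta)$ on each straight piece and at each fold. All pieces except the first and last are complete chords. Hence there is a complete chord whose endpoints have polar angles $j_{i+1}\delta\pm\varphi_{i+1}^++O(\delta)$.

At one of these endpoints, $\varphi_{j_i}=\varphi_{i+1}^++|\beta_i|+O(\delta)$. The map $\tau_{j_i}$ changes this value by at most $2\delta$. The same argument applies to the minimum, since $|\beta_i|<\varepsilon/4$. Together with Eq. (2), this gives
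$$\varphi_i^\pm=\varphi_{i+1}^\pm\pm|\beta_i|+O(\delta).$$
The steps with $\|w_{i+1}\|<10$ contribute $o(1)$, and the final interval has length at most $4\delta$. Summing over the $o(1/\delta)$ moves and using Eq. (15) gives $\varphi_0^+-\varphi_0^-=a+o(1)$. □

**Corollary 2.** *Let $\delta\to0$ and $T\to\infty$, with $\delta\log(1/\delta)\log T\to0$. For a flight at scale $T$ in $\Delta_\delta$, we have $\operatorname{Corr}(\|q\|^2,\|q'\|^2)\to1/3$.*

*Proof.* Between reflections, the bounded function $(q\cdot u)(1-\|q\|^2)$ has derivative $1-3\|q\|^2+2b^2$. It is unchanged by reflections on the two long sides. It jumps by $O(\delta^2)$ at the short side, which is hit $O(1)$ times per unit length on average. Thus, for fixed $c>0$,
$$A_{cT}\|q\|^2=\big(1+2A_{cT}b^2\big)/3+o(1)\quad\text{in }L^1.$$
By Theorem 3 with $s=0$ and $\varepsilon$ arbitrarily small, $A_{cT}b^2=b(q,u)^2+o(1)$ in $L^1$. Since $\mathbb E[b^2\mid q]=\|q\|^2/2$, the covariance of $\|q\|^2$ with $A_{cT}\|q\|^2$ is $\frac13\operatorname{Var}\|q\|^2+o(1)$. The variance tends to $1/12$. We conclude as after Eq. (8). □

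For example, consider the triangle with vertices $(0,0)$, $(L,0)$ and $(L,1)$, whose bit size is $O(\log L)$. The correlation tends to $1/3$ for flights at a scale of $T$ diameters, whenever $T\to\infty$ and $\log T=o(L/\log L)$.

# 4 Conclusion

We have determined the speed at which reflections alone decorrelate two successive points in regular polygons with many sides and in their powers. The time required is exponential in the number of sides of the polygon, and the transition has an explicit law.

For thin right triangles, the slowdown holds for every small angle. When $\delta=\pi/N$, our results reveal two distinct time scales. The angular momentum makes macroscopic excursions once $\log T$ is of order $N/\log N$, but its typical value moves only when $\log T$ is of order $N$.

These statements concern one flight and do not imply that HMC mixes slowly. They show that, in general, polynomially many reflections cannot replace momentum refreshments.

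Our argument leaves two cases open. The first is the limit law for irrational right triangles at the scale $\log T\asymp1/\delta$, where trajectories leave the caps. The second is that of Gaussian targets, whose curved trajectories are not preserved by the maps $\tau_j$.

# References

[1] A. Chevallier, S. Pion, and F. Cazals. Hamiltonian Monte Carlo with boundary reflections, and application to polytope volume calculations. Inria Research Report 9222, 2018, revised 2020.

[2] E. Gryazina and B. Polyak. Random sampling: Billiard Walk algorithm. arXiv:1211.3932.

[3] B. Cousins and S. Vempala. A practical volume algorithm. *Mathematical Programming Computation*, 8, 2016.

[4] A. Eberle and F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.

[5] Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

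[6] S. Kerckhoff, H. Masur, and J. Smillie. Ergodicity of billiard flows and quadratic differentials. *Annals of Mathematics*, 124, 1986.

[7] J. Athreya and G. Forni. Deviation of ergodic averages for rational polygonal billiards. *Duke Mathematical Journal*, 144, 2008.

[8] OpenAI. Ergodicity of triangular billiards with an irrational angle. Preprint, github.com/openai/math, 2026.

[9] W. Veech. Teichmüller curves in moduli space, Eisenstein series and an application to triangular billiards. *Inventiones Mathematicae*, 97, 1989.

[10] I. Bouw and M. Möller. Teichmüller curves, triangle groups, and Lyapunov exponents. *Annals of Mathematics*, 172, 2010.

[11] J. Beck, W. Chen, and Y. Yang. Quantitative behavior of non-integrable systems (IV). arXiv:2012.12038.

[12] V. Kokshenev. On chaotic dynamics in rational polygonal billiards. arXiv:math-ph/0511076.

[13] J. Smillie and C. Ulcigrai. Beyond Sturmian sequences: coding linear trajectories in the regular octagon. *Proceedings of the London Mathematical Society*, 102, 2011.

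[14] R. Bowen and C. Series. Markov maps associated with Fuchsian groups. *Publications Mathématiques de l'IHÉS*, 50, 1979.

[15] H. Kesten. Uniform distribution mod 1. *Annals of Mathematics*, 71, 1960.

[16] H. Kesten. The discrepancy of random sequences $\{kx\}$. *Acta Arithmetica*, 10, 1964.

[17] D. Dolgopyat and O. Sarig. Quenched and annealed temporal limit theorems for circle rotations. *Astérisque*, 415, 2020.

[18] W. P. Hooper, P. Hubert, and B. Weiss. Dynamics on the infinite staircase. *Discrete and Continuous Dynamical Systems*, 33, 2013.

[19] W. Doeblin. Remarques sur la théorie métrique des fractions continues. *Compositio Mathematica*, 7, 1940.
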